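# A Sharp Threshold for Dimension-Free Sequential Learning of Linear Multicategory Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-weighted learning is attractive because it models the optimal treatment rule and leaves the outcome unmodelled. With $k\ge3$ treatments it is often carried out through a sequence of weighted binary classifications. We determine when such a sequence keeps this robustness.

We consider equally randomized trials in which the optimal rule has linear boundaries, the best treatment leads the others by at least $\gamma$, and the mean outcomes are otherwise arbitrary in $[0,1]$. A procedure accesses the trial through $T$ adaptively weighted linear classifications or means, each answered within a worst-case tolerance $\tau$. It is *dimension-free* if $T$ and $\tau$ do not depend on the number $d$ of covariates.

For outcomes in $[0,1]$, we give an exact formula for the smallest worst-case regret that dimension-free procedures can approach, and we show that a single algorithm approaches it. When the optimal rule assigns the treatments one after another, this regret is zero if and only if $\gamma\ge(k-2)/(2k-2)$. Strictly above the threshold, $k-1$ classifications suffice. With three treatments, the same threshold $1/4$ holds for all pairwise linearly separable rules. For small $\gamma$, large $d$ and $\tau\le\gamma$, regret $\gamma$ requires $T+1\ge\tau^2d^{c\log(1/\gamma)}$. With Gaussian errors of known variance, the threshold for sequential rules disappears, but the tolerance needed for fixed $k$ is $\exp\{-\Theta(\gamma^{-1}\log\gamma^{-1})\}$.

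**Keywords:** Personalized medicine, Multicategory classification, Outcome-weighted learning, Learning reductions, Model misspecification, Phase transition

## 1 Introduction

Patients with a chronic disease often respond differently to the available therapies, and many trials compare three or more of them. An individualized treatment rule (ITR) chooses a therapy from a patient's characteristics. Regression methods estimate an ITR by modelling the mean outcome in every arm (Qian and Murphy, 2011). Outcome-weighted learning instead treats the choice as a weighted classification problem (Zhao et al., 2012). With two treatments and a linear optimal rule, one accurate linear classification yields a nearly optimal ITR, however complicated the mean outcomes are.

Zhou, Wang and Zeng extended this approach to $k$ treatments by sequential outcome-weighted multicategory (SOM) learning. Their method solves $k!-1$ binary problems, each comparing one treatment with the average of several others, and they recommend linear classifiers in practice. Their consistency theorem, however, allows unrestricted decision functions, and their risk bound places a noise condition on every intermediate comparison. The guarantee for the offset tree (Beygelzimer and Langford, 2009) likewise refers to the unrestricted optimum of each binary problem. The intermediate comparisons involve the outcomes under suboptimal treatments, which direct learning was meant to leave unmodelled. It is therefore natural to ask whether *any* sequence of binary problems works when only the optimal rule is modelled.

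Several lines of work bear on this question. Daniely et al. (2012) compare the sample complexity and approximation power of multiclass constructions. Multicalibration turns a binary learner into a predictor with strong decision guarantees (Hébert-Johnson et al., 2018; Gopalan et al., 2022), and Globus-Harris et al. (2023) characterize when it recovers a regression function. Diakonikolas et al. (2021) prove a lower bound for black-box boosting under bounded label noise. Diakonikolas et al. (2025) prove that multiclass linear classification is hard for statistical queries when one class imitates a mixture of others. Such statistical query bounds do not settle our question, because an accurate classifier for noisy binary problems is more powerful than statistical queries.

In this paper, we answer the question for procedures whose length and accuracy do not depend on the number of covariates. We compute their optimal worst-case regret for every way of assembling a rule from binary boundaries. The upper bound uses a known multicalibration algorithm. The contribution is that no sequential procedure does better, even with arbitrary weights. The formula yields a sharp threshold on the lead of the best treatment, and a shifted version of the SOM comparison works everywhere above it. We also show that small leads force a superpolynomial cost, and we quantify how much a Gaussian error assumption helps.

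Section 2 gives the framework and the algorithms. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Optimal rules with linear boundaries

A trial is a law of $(X,A,R)$. Here $X\in\mathbb R^d$, the treatment $A$ is uniform on $\{1,\dots,k\}$ and independent of $X$, and $R\in[0,1]$ except where Gaussian errors are specified. Write $\mu_a(x)=E[R\mid X=x,A=a]$ and $\mu=(\mu_1,\dots,\mu_k)$. The regret of a rule $D$ is
$$E\max_a\mu_a(X)-E\mu_{D(X)}(X).$$

A linear rule has the form $h(x)=I(\beta_0+\beta^Tx>0)$. Let $\mathcal H_d$ be any class of linear rules that contains the constants and the coordinate splits $I(x_i>0)$. Examples are all linear rules and all sparse linear rules.

An *architecture* is a map $g:\mathcal C\to\{1,\dots,k\}$ on a nonempty set $\mathcal C\subseteq\{0,1\}^m$. It converts $m$ binary decisions into a treatment. For a gap $\gamma\in[0,1]$, put
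$$G_a=\{z\in[0,1]^k: z_a\ge z_b+\gamma\text{ for all }b\ne a\}.$$
The model $\mathcal P_d(g,\gamma)$ consists of the trials for which some $h_1,\dots,h_m\in\mathcal H_d$ satisfy, almost surely,
$$B=(h_1(X),\dots,h_m(X))\in\mathcal C,\qquad \mu(X)\in G_{g(B)}.$$
Nothing else is assumed about $\mu$ or the law of $X$. Two architectures are of particular interest.

* **Sequential.** Here $\mathcal C=\{0,1\}^{k-1}$, and $g(b)$ is the first $j$ with $b_j=1$, or $k$ if there is none.
* **Pairwise.** One bit for each pair of treatments names a winner. The set $\mathcal C$ contains the patterns in which some treatment beats all others, and $g$ returns that treatment. The model says that any two optimal regions are separated by a rule in $\mathcal H_d$. It contains the sequential model.

A *$(T,\tau)$-procedure*, with $0<\tau\le1$, is a deterministic algorithm that makes at most $T$ adaptive calls and then outputs any measurable rule. Each call specifies a measurable weight $w=w(X,A,R)\in[-1,1]$ and is of one of two kinds.

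* A *classification call* returns $\hat h\in\mathcal H_d$ with $E[w\hat h(X)]\ge\sup_{h\in\mathcal H_d}E[wh(X)]-\tau$.
* A *mean call* returns a number within $\tau$ of $E[w]$. This is a statistical query (Kearns, 1998).

A classification call is weighted classification with label $\operatorname{sign}(w)$ and weight $|w|$. Patients are excluded from a step by setting $w=0$. SOM learning, one-versus-one methods and the offset tree all fit this description when their binary fits are idealized as $\tau$-accurate. The *worst-case regret* of a procedure is its supremum regret over the model and over all admissible answers.

### 2.2 Main idea

Consider three treatments and the following four patient types.

| $(B_1,B_2)$ | Probability | $(\mu_1,\mu_2,\mu_3)$ | Best treatment |
|---|---|---|---|
| $(1,1)$ | $1/3$ | $(7/8,\ 1/4,\ 3/4)$ | 1 |
| $(1,0)$ | $1/3$ | $(7/8,\ 3/4,\ 1/4)$ | 1 |
| $(0,1)$ | $1/6$ | $(7/8,\ 1,\ 0)$ | 2 |
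| $(0,0)$ | $1/6$ | $(7/8,\ 0,\ 1)$ | 3 |

The optimal rule is sequential, with gap $1/8$. Yet the mean outcome vector is $(7/8,1/2,1/2)$ on either side of either boundary, so neither boundary is informative alone.

In general, a *mixture* is a law of $(B,M)$ with $B\in\mathcal C$ and $M\in G_{g(B)}$. We call it *blind* if $\operatorname{Cov}(B_j,M_a)=0$ for all $j$ and $a$. Define
$$\rho(g,\gamma)=\max_{\text{blind mixtures}}\Big\{EM_{g(B)}-\max_aEM_a\Big\}.\tag{1}$$
The maximum exists by compactness. It is the largest benefit of personalization that can be hidden from every single boundary.

A large gap prevents such hiding. For $j<k$, let
$$\ell_j(z)=z_j-\frac1{k-j}\sum_{b>j}z_b,\qquad s_j=\frac{k-j-1}{2(k-j)}.$$
If $z\in G_t$ with $t>j$, then $\ell_j(z)\le z_t-\gamma-z_t/(k-j)$. Hence
$$\ell_j\ge\gamma\ \text{ on }G_j,\qquad \ell_j\le2s_j-\gamma\ \text{ on }G_t\quad(t>j).\tag{2}$$
SOM learning compares $\ell_j$ with zero. Comparing it with $s_j$ gives the correct answer at every step as soon as
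$$\gamma>\gamma_k:=s_1=\frac{k-2}{2k-2}.$$

### 2.3 Method and algorithm

**Shifted SOM.** For $j=1,\dots,k-1$, make one classification call on the patients not yet assigned, with weight
$$w_j=R\Big\{I(A=j)-\frac{I(A>j)}{k-j}\Big\}-\frac{s_j}{k}.\tag{3}$$
Assign treatment $j$ to those among them with $\hat h_j=1$. Assign treatment $k$ to all who remain at the end.

**Calibrated procedure.** This is the algorithm of Hébert-Johnson et al. (2018), adapted to trial data. Fix $\varepsilon\in(0,1)$ and partition $[0,1]^k$ into $N=\lceil1/\varepsilon\rceil^k$ equal cubes $Q$ with centers $z_Q$. Set $\tau=\varepsilon/(4kN)$ and start from $\hat\mu\equiv(1/2,\dots,1/2)$.

1. For each cube $Q$, arm $a$ and sign $s$, make a classification call with
$$w=s\,I(\hat\mu(X)\in Q)\,I(A=a)\{R-\hat\mu_a(X)\},$$
followed by a mean call for $w\hat h$.
2. If a reported mean is at least $2\tau$, add $sk\tau I(\hat\mu\in Q)\hat h$ to $\hat\mu_a$, truncate to $[0,1]$, and restart step 1.
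3. If none is, output $D(x)=\arg\max_a z_{Q,a}$, where $Q$ is the cube containing $\hat\mu(x)$.

This procedure uses neither $g$ nor $\gamma$.

## 3 Theoretical Justification

### 3.1 Consistency

We say that *dimension-free consistency* is possible if, for every $\eta>0$, there are $T$ and $\tau$ such that in every dimension some $(T,\tau)$-procedure has worst-case regret at most $\eta$.

**Theorem 1.** *Fix an architecture $g$ and a gap $\gamma\in[0,1]$.*

*(a) The calibrated procedure makes at most $4kN+N/\tau^2$ calls. For every $\eta>0$ and all sufficiently small $\varepsilon$, its worst-case regret is at most $\rho(g,\gamma)+\eta$ simultaneously for all $d$.*

*(b) There is a constant $K=K(g,\gamma)$ such that every $(T,\tau)$-procedure with $\tau\ge K\sqrt{(T+1)/d}$ has worst-case regret at least*
$$\rho(g,\gamma)-K\sqrt{(T+1)/d}.$$

*In particular, dimension-free consistency is possible if and only if $\rho(g,\gamma)=0$.*

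**Theorem 2.** *Let $k\ge3$.*

*(a) For the sequential architecture, $\rho=0$ if and only if $\gamma\ge\gamma_k$.*

*(b) For that architecture and $\gamma>\gamma_k$, shifted SOM makes $k-1$ calls and misallocates a fraction at most $\tau\{1+k/(\gamma-\gamma_k)\}^{k-1}$ of patients.*

*(c) For the pairwise architecture with $k=3$, $\rho=0$ if and only if $\gamma\ge1/4$.*

*(d) For the pairwise architecture with $k\ge4$, $\rho\ge1-3/k$ when $\gamma\le1-4/k$, and $\rho=0$ when $\gamma>1-1/(k+1)$.*

**Remark 1.** The obstruction comes from splitting the problem into binary pieces. For fixed $g$, standard VC bounds show that maximizing the empirical value jointly over $(h_1,\dots,h_m)$ has regret $O(\sqrt{d/n})$ with $n$ patients, for every gap. The same bounds give a single binary fit a tolerance of order $\sqrt{d/n}$. With that tolerance, Theorem 1(b) applies until $n(T+1)$ reaches order $d^2$. For coordinate splits, joint maximization needs only order $\log d$ patients, while a procedure with fixed tolerance needs order $d$ calls to get appreciably below $\rho$.

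**Remark 2.** Suppose that each indicator $I(g(b)=a)$ is an affine function of $b$ on $\mathcal C$. Every blind mixture then satisfies $EM_{g(B)}=\sum_aP(g(B)=a)EM_a$, so $\rho=0$ even without a gap. This covers discretized doses separated by nested linear cuts. The observation is in the spirit of Gopalan et al. (2022).

### 3.2 Risk bounds for small gaps

One might accept a number of calls that is polynomial in $d$ and $1/\gamma$. The next result rules this out at any inverse-polynomial tolerance.

**Theorem 3.** *Let $k\ge3$, take the sequential architecture, and let $\mathcal H_d$ contain all linear rules. There are absolute constants $c,\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$, $d\ge\log^2(1/\gamma)$ and $\tau\le\gamma$, then every $(T,\tau)$-procedure with worst-case regret at most $\gamma$ satisfies*
$$T+1\ge\tau^2d^{\,c\log(1/\gamma)}.$$

With two treatments, by contrast, one call with weight (3) has regret at most $2\tau$.

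The preceding lower bounds use binary outcomes. With Gaussian errors, nonlinear functions of $R$ carry additional information.

**Theorem 4.** *Fix $k\ge3$ and a known $\sigma>0$. Consider the sequential model with $R=\mu_A(X)+\sigma Z$, where $Z$ is an independent standard normal variable and the means remain in $[0,1]$. There are $c,C,\gamma_0>0$, depending only on $k$ and $\sigma$, such that the following hold for $0<\gamma\le\gamma_0$, with $\Lambda=\gamma^{-1}\log(1/\gamma)$.*

*(a) A procedure with $k-1$ calls misallocates a fraction at most $\tau e^{C\Lambda}$ in every dimension.*

*(b) If $\tau\ge e^{-c\Lambda}$ and $T+1\le c\tau^2d$, every $(T,\tau)$-procedure has worst-case regret at least $1/50$.*

## 4 Conclusions

For dimension-free procedures, formula (1) measures exactly how much robustness is lost when a multicategory problem is split into binary ones. For sequential rules, the comparison with an average that Zhou, Wang and Zeng introduced, once shifted, has the best possible gap threshold.

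The lower bounds concern worst-case trials and worst-case answers within the tolerance. They exclude guarantees that rest only on the accuracy of the individual calls. They do not say that a particular implementation fails on a particular trial. The difficult covariate laws have widely varying scales, and the binary learner is confined to linear rules in the given covariates. The exact pairwise threshold for $k\ge4$ and an upper bound matching Theorem 3 remain open here.

## Appendix

### A.1 Proof of Theorem 1

**Part (a).** An update occurs only if
$$sE[(\mu_a-\hat\mu_a)I(\hat\mu\in Q)\hat h]\ge k\tau.$$
It therefore lowers $E\|\mu-\hat\mu\|^2$ by at least $k^2\tau^2$. This quantity starts at no more than $k/4$, so there are at most $1/(4k\tau^2)$ updates. Each pass uses at most $4kN$ calls, which gives the stated count.

At termination, let $p_Q=P(\hat\mu(X)\in Q)$. Every weight in step 1 has $\sup_hE[wh]\le4\tau$. Hence, for all $a$ and $h\in\mathcal H_d$,
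$$|E[(\mu_a-z_{Q,a})I(\hat\mu\in Q)h]|\le\varepsilon p_Q+\varepsilon/N.\tag{4}$$

Put $B_0=1$. There is a constant $K_\eta$ such that every mixture and every $z\in[0,1]^k$ satisfy
$$EM_{g(B)}-\max_az_a\le\rho+\frac\eta2+K_\eta\max_{a,\ 0\le j\le m}|E[(M_a-z_a)B_j]|.\tag{5}$$
Indeed, if the last maximum vanishes, then $z=EM$ and the mixture is blind, so the left side is at most $\rho$. On the compact set of pairs where the left side is at least $\rho+\eta/2$, that maximum is thus bounded away from zero. The left side never exceeds one, and (5) follows.

Apply (5) to the law of $(B,\mu(X))$ given $\hat\mu(X)\in Q$, with $z=z_Q$. Multiply by $p_Q$, sum over $Q$, and use (4). This gives
$$E\max_a\mu_a\le\sum_Qp_Q\max_az_{Q,a}+\rho+\eta/2+2K_\eta\varepsilon.$$
By (4) with $h=1$, we also have $E\mu_D\ge\sum_Qp_Q\max_az_{Q,a}-2\varepsilon$. This proves (a).

**A simulation principle.** Run a procedure on a reference law $P_0$, giving answers accurate to $e>0$. Let $w_1,\dots,w_T$ be its weights and $D$ its output. Suppose that a trial $P$ satisfies
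$$|E_P[w_th]-E_0[w_th]|\le e\quad\text{for all }t\text{ and all linear }h.\tag{6}$$
If $\tau\ge3e$, the same answers are admissible under $P$. With those answers the procedure again outputs $D$.

The next lemma hides a mixture in coordinates of low influence. This use of influences follows the pattern of dictatorship tests (Raghavendra, 2008).

**Lemma 1.** *Let $(B,M)$ be a mixture and let $A$ be uniform and independent of it. Given these variables, let $R$ be Bernoulli$(M_A)$ or $N(M_A,\sigma^2)$. Suppose that, for each $j$, the law of $(B_j,A,R)$ is within total variation $\delta$ of the product of the laws of $B_j$ and $(A,R)$.*

*There is a constant $K$, depending only on $m$ and the laws of the $B_j$, with the following property. Put $\alpha=K\{\delta+\sqrt{(T+1)/d}\}$. If $\tau\ge\alpha$, every $(T,\tau)$-procedure has worst-case regret at least*
$$EM_{g(B)}-\max_aEM_a-\alpha$$
*over trials in the model with that outcome distribution.*

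*Proof.* By enlarging $K$, we may assume $d\ge m$.

*Step 1: the laws.* Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Under $P_0$, let $Z_1,\dots,Z_d$ be independent bits, distributed as $B_j$ in block $j$ and fair elsewhere. Independently, draw $U_1,\dots,U_d$ independent and uniform on $(-1,0)$, and draw $Y=(A,R,M)$ from its law under the mixture. Set
$$X_i=(2Z_i-1)e^{LU_i}.$$

Let $J$ contain one coordinate from each block. Define $P_J$ in the same way, except that $(Z_J,Y)$ has the law of $(B,Y)$. The density $dP_J/dP_0$ is a function of $(Z_J,Y)$ that equals
$$P(B=b\mid Y)\Big/\prod_jP(B_j=b_j)\qquad\text{at }Z_J=b.$$
It is bounded by a constant $K_0$ determined by the laws of the $B_j$.

*Step 2: a linear rule reads one bit.* Consider the nonzero terms of $\beta_0+\sum_i\beta_iX_i$. Outside an event of probability at most $(d+1)^2\log(d+1)/L$, their magnitudes differ pairwise by factors exceeding $d+1$. The largest term then determines the sign. Both the exceptional event and the index of the largest term depend only on $U$.

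Choose $L$ so that the exceptional probability is at most $d^{-1/2}$. Off that event, and given $U$, the rule is a function of one bit $Z_l$.

*Step 3: comparing the laws.* Fix a weight $w$. Under $P_0$ and given $(U,Y)$, write its orthogonal Hoeffding decomposition in the bits as $w=\sum_Sw^S$. Define
$$\operatorname{Inf}_i(U)=\sum_{S\ni i,\ |S|\le m+1}E_0[(w^S)^2\mid U].$$
Then $\sum_iE\operatorname{Inf}_i\le m+1$. Put $w_S=E_0[w\mid Z_S,U,Y]$. Every subset of $J\cup\{l\}$ that is not contained in $\{l\}$ meets $J$. Therefore, for every $l$,
$$E_0[(w_{J\cup\{l\}}-w_{\{l\}})^2\mid U]\le\sum_{i\in J}\operatorname{Inf}_i(U).$$

Condition on $U$ and let $h=h(Z_l)$. Replacing $w$ by $w_{J\cup\{l\}}$ leaves $E_J[wh\mid U]$ unchanged. Replacing it further by $w_{\{l\}}$ changes this expectation by at most $K_0\{\sum_{i\in J}\operatorname{Inf}_i(U)\}^{1/2}$. The resulting integrand depends only on $(Z_l,A,R)$, whose laws under $P_J$ and $P_0$ are within $\delta$. Averaging over $U$ gives
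$$\sup_h|E_J[wh]-E_0[wh]|\le K_0\Big(\sum_{i\in J}E\operatorname{Inf}_i\Big)^{1/2}+2\delta+2d^{-1/2}.\tag{7}$$
The same bound holds for $w=M_{D(X)}$ and $h=1$, on using $w_\emptyset$ in place of $w_{\{l\}}$.

*Step 4: choosing $J$.* Run the procedure under $P_0$ with $e=\alpha/3$. Sum the expected influences over its weights and the function $M_{D(X)}$, and choose the least influential coordinate in each block. The total influence of the resulting $J$ is at most $(T+1)(m+1)/\lfloor d/m\rfloor$. For $K$ large enough, all these bounds (7) are at most $e/2$.

*Step 5: making $M$ a function of $X$.* Write $M=F(B,\omega)$, with $\omega$ uniform on $[0,1)$ and independent of $X$. Replace $\omega$ by the fractional part of $\nu U_1$, for an integer $\nu$. This preserves the laws of $X$ and of $(B,M)$. It gives a trial in the model with $\mu(X)=M$, whose boundaries are coordinate splits.

Each expectation under consideration has the form $E\Phi(X,M)$, where $\Phi(x,z)$ is bounded and is continuous in $z$ uniformly over $x$. Approximate $\Phi$ by a function that is constant in $z$ on small cubes. Fejér's lemma states that
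$$\int_{-1}^0f(u)q(\nu u)\,du\to\int_{-1}^0f\int_0^1q$$
for integrable $f$ and bounded $1$-periodic $q$. It shows that the expectation converges to its value under $P_J$ as $\nu\to\infty$. The convergence is uniform over linear $h$, because a VC class is totally bounded in $L^1$.

For large $\nu$, condition (6) therefore holds, and
$$E\mu_D\le E_0M_{D(X)}+e\le\max_aEM_a+e.$$
The optimal value is $EM_{g(B)}$. ∎

**Part (b).** Apply Lemma 1 with Bernoulli outcomes to a mixture attaining (1). Blindness makes each $B_j$ independent of $(A,R)$, so $\delta=0$. ∎

### A.2 Proof of Theorem 2

For $\gamma>0$, we have $\rho=0$ exactly when $g(B)$ is almost surely constant in every blind mixture.

**Part (a).** Let $\gamma\ge\gamma_k$, and suppose that a blind mixture has nonconstant $g(B)$. Let $j$ be the smallest treatment with positive probability. Then $B_j=1$ exactly when $g(B)=j$. Blindness and (2) give
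$$\gamma\le E[\ell_j(M)\mid B_j=1]=E[\ell_j(M)\mid B_j=0]\le2s_j-\gamma.$$
Hence $j=1$, $\gamma=\gamma_k$, and equality holds in (2) almost surely.

On $\{B_1=1\}$, equality means $M_2=\dots=M_k$. On $\{g(B)=t\}$ with $t\ge2$, it means $M_b=I(b=t)$ for all $b\ge2$. Blindness of $B_1$ now implies that treatments $2,\dots,k$ have equal positive probability and that $E[M_2-M_3]=0$. But
$$E[(M_2-M_3)B_2]=P(g(B)=2)>0,$$
which contradicts blindness of $B_2$.

Conversely, let $\gamma<\gamma_k$. Put $q=k-1$ and
$$\theta=\min\{1/q,\ 2q(\gamma_k-\gamma)\},\qquad\gamma'=\gamma_k-\frac\theta{2q}.$$
Then $\gamma'\ge\max(\gamma,1/8)$. Draw $t$ uniformly from $\{2,\dots,k\}$, and set $B_j=I(j=t)$ for $j\ge2$. Independently, let $B_1=0$ with probability $\theta/(1+\theta)$. Set $M_1=1-\gamma'$ and, for $b\ge2$,
$$M_b=\frac1q+\Big\{I(b=t)-\frac1q\Big\}\{1-(1+\theta)B_1\}.$$
These means lie in $[0,1]$. The two factors in braces are independent and centered, so the mixture is blind.

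When $B_1=0$, treatment $t$ leads by $\gamma'$. When $B_1=1$, treatment 1 leads by $1-\gamma'-(1+\theta)/q=\gamma'$. The best constant rule is treatment 1, so $\rho\ge\gamma'\theta/(1+\theta)>0$.

**Part (b).** By (2), the following lemma applies to the weights (3) with $\kappa=(\gamma-\gamma_k)/k$.

**Lemma 2.** *In the sequential model, suppose that $|w_j|\le1$, that $E[w_j\mid X]\ge\kappa>0$ where treatment $j$ is optimal, and that $E[w_j\mid X]\le-\kappa$ where a later treatment is optimal. Stepwise assignment with these weights misallocates a fraction at most $\tau(1+1/\kappa)^{k-1}$.*

*Proof.* Let $e_j$ be the probability that the fitted and optimal lists have diverged by step $j$, with $e_0=0$. Among the patients still unassigned at step $j$, those whose optimal treatment came earlier have mass at most $e_{j-1}$. Comparing $\hat h_j$ with $h_j$ gives
$$\tau\ge\kappa(e_j-e_{j-1})-e_{j-1}.$$
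Thus $e_j+\tau\le(1+1/\kappa)(e_{j-1}+\tau)$. ∎

**Part (c).** A sequential blind mixture becomes a pairwise one if $B_a$ decides the pair $a<b$. Hence $\rho>0$ for $\gamma<1/4$.

Let $\gamma\ge1/4$ and take a blind mixture with nonconstant $g(B)$. Write $z=EM$ and $T_a=\{g(B)=a\}$, and let $E_{ab}$ be the event that $a$ beats $b$. For distinct $a,b,c$,
$$T_a\subseteq E_{ab}\subseteq T_a\cup T_c,$$
and $E[M\mid E_{ab}]=z$ whenever this event has positive probability. If only $a$ and $b$ occur, then $z\in G_a\cap G_b=\emptyset$. So all three treatments occur.

Since the sets $G_a$ are disjoint, some $y_a=E[M\mid T_a]$ differs from $z$. Averaging over $E_{ac}$ and $E_{ab}$ shows that the ray from $y_a$ through $z$ contains points $y_b\in G_b$ and $y_c\in G_c$. Name $b$ and $c$ so that $y_b$ lies strictly between $y_a$ and $y_c$.

The function $\ell(y)=y_b-(y_a+y_c)/2$, where the subscripts now denote coordinates of $y$, is at least $1/4$ on $G_b$ and at most $1/4$ on $G_a\cup G_c$. It therefore equals $1/4$ along the whole ray, including at $z$. It follows that $\ell(M)=1/4$ almost surely on $T_a$. Averaging over $E_{cb}$ gives the same on $T_c$, and the overall mean then gives it on $T_b$.

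Consequently $M_a=M_c$ on $T_b$. This implies
$$E[M_a-M_c\mid E_{ac}]>0>E[M_a-M_c\mid E_{ca}],$$
contradicting blindness.

**Part (d).** Put $j=\lfloor k/2\rfloor$ and $s=(k-1)/\{j(k-j)\}\le4/k$. Choose a winner uniformly and give it mean one. Give mean $s$ to a uniformly chosen set of $j$ other arms, and mean zero to the rest. The winner beats every arm. In any other pair, the arm with the *smaller* mean wins, and ties are decided by fair coins.

Let $\xi=\pm1$ indicate whether $a$ beats $b$. By symmetry, $\xi$ is centered and is uncorrelated with $M_a+M_b$ and with every other $M_c$. Moreover,
$$E[\xi(M_a-M_b)]=\frac2k\Big(1-\frac{sj}{k-1}\Big)-\frac{2sj(k-1-j)}{k(k-1)}=0.$$
So the mixture is blind. Its gap is at least $1-4/k$, and $EM_a=(1+sj)/k\le3/k$ for every $a$.

For the last assertion, take a blind mixture with nonconstant $g(B)$. Let $a$ be its most frequent treatment and let $b$ be another that occurs. Then
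$$\gamma/k\le EM_a=E[M_a\mid E_{ba}]\le1-\gamma,$$
so $\gamma\le1-1/(k+1)$. ∎

### A.3 Proof of Theorem 3

We combine the separation of scales in Lemma 1 with moment matching along hidden directions. The latter technique is due to Diakonikolas et al. (2017), and Diakonikolas et al. (2022) used it for noisy linear rules.

**Lemma 3.** *Let $J=[s-l,s+l]$ with $l>0$, and let $\eta$ be a signed measure with finite absolute moments through order $r$. There is a polynomial $p$ such that $p(z)I(z\in J)\,dz$ has the same moments as $\eta$ through order $r$, and*
$$\sup_J|p|\le\frac{8^r}{l}\int\max\{1,|z-s|/l\}^r\,d|\eta|(z).$$

*Proof.* With $P_i$ the Legendre polynomials, take
$$p(z)=\sum_{i=0}^r\frac{2i+1}{2l}P_i\Big(\frac{z-s}l\Big)\int P_i\Big(\frac{y-s}l\Big)d\eta(y).$$
Use $|P_i|\le1$ on $[-1,1]$, $|P_i(x)|\le(2|x|)^i$ outside that interval, and $(r+1)^2\le4^r$. ∎

Let $r=\lfloor\log(1/\gamma)/200\rfloor$ and let $\phi$ be the standard normal density. We construct functions orthogonal in $L^2(\phi)$ to all polynomials of degree at most $r$. The estimates below use $EZ^{2r}\le r^r$ for standard normal $Z$.

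For $K\ge1$, apply Lemma 3 to $\phi(z)I(z>K\sqrt r)\,dz$ with $J=[-\sqrt r,\sqrt r]$, and put $f_K=I(z>K\sqrt r)-pI_J/\phi$. Cauchy–Schwarz gives $\sup_J|p|\le8^re^{-K^2r/4}$, and $1/\phi\le5^r$ on $J$. Thus
$$f_K=1\ \text{ for }z>K\sqrt r,\qquad|f_K|\le(40e^{-K^2/4})^r\ \text{ otherwise}.$$

Next apply the lemma to $\phi(z)\,dz$ with $J=[5\sqrt r,7\sqrt r]$, and put $\chi=-1+pI_J/\phi$. Here $\sup_J|p|\le56^r$. Hence $|\chi|\le e^{30r}$, and $\chi=-1$ for $z<5\sqrt r$.

*The trials.* Let $q=\lfloor d/2\rfloor-1$. Take independent standard normal vectors $W_1,W_2\in\mathbb R^q$ and independent scales $S_j=e^{LU_j}$, with $U_j$ uniform on $(-1,0)$. Set
$$X=(S_1,S_1W_1,S_2,S_2W_2),$$
padded by a zero if $d$ is odd. For unit vectors $v_1,v_2$, let $z_j=v_j^TW_j$ and use Bernoulli outcomes with
$$\mu_1=\tfrac12,\qquad\mu_2=\tfrac12-2\gamma-4\gamma f_{12}(z_1)\chi(z_2),\qquad\mu_3=\tfrac14+\tfrac12f_{12}(z_1)f_5(z_2).$$
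All other means are zero. For small $\gamma_0$, all means lie in $[0,1]$, and there are three cases up to null sets.

* If $z_1<12\sqrt r$, then $|f_{12}(z_1)\chi(z_2)|\le1/4$. So $\mu_2\le1/2-\gamma$ and $\mu_3\le3/8$.
* If $z_1>12\sqrt r$ and $z_2<5\sqrt r$, then $\mu_2=1/2+2\gamma$ and $\mu_3\le3/8$.
* Otherwise $\mu_3=3/4$ and $\mu_2\le5/8$.

Each inequality on $z_j$ becomes linear in $X$ after multiplication by $S_j$. The trial therefore belongs to the sequential model. The third case has probability at least $e^{-169r}\ge8\gamma$, so the optimal value is at least $1/2+2\gamma$.

Let $P_0$ have the same covariates and the constant means $(1/2,\,1/2-2\gamma,\,1/4,\,0,\dots,0)$.

*A linear rule reads one block.* The contribution of block $j$ to a linear function is $S_jb_jN_j$. Here $b_j$ is the norm of its coefficients, and $N_j$ is a possibly degenerate normal variable with $EN_j^2=1$. Uniformly over such variables, $P(1/t\le|N_j|\le t)\to1$ as $t\to\infty$.

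For fixed $t$, the nonzero numbers among $|\beta_0|,S_1b_1,S_2b_2$ differ by factors exceeding $3t^2$ with probability tending to one as $L\to\infty$, uniformly in the coefficients. So every linear $h$ agrees, except with probability $o(1)$ uniformly in $h$, with a function that reads at most one of $W_1,W_2$ given $S=(S_1,S_2)$.

Consequently, for $|F|\le2$ and $|f|,|f'|\le1$,
$$|E[hFf(z_1)f'(z_2)]|\le E\big|E[Ff'(z_2)\mid S,W_1]\big|+E\big|E[Ff(z_1)\mid S,W_2]\big|+o(1).\tag{8}$$
Each difference in (6) is a sum of two expectations of this form, one for arm 2 and one for arm 3. So is the difference between the values of $D$ under the trial and under $P_0$. In every case $f$ and $f'$ are orthogonal to polynomials of degree at most $r$, and $F$ is determined by the run under $P_0$.

*Choosing the directions.* Let $v,v'$ be independent uniform unit vectors, and write $f_v(W)=f(v^TW)$. The Hermite expansion gives $|\langle f_v,f_{v'}\rangle|\le|v^Tv'|^r$. Also $E(v^Tv')^{2r}\le(r/q)^r$, and $r/q\le d^{-1/2}$. Cauchy–Schwarz in the tensor product space yields
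$$E_v\langle F,f_v\rangle^2\le\|F\|_2^2\big(E\langle f_v,f_{v'}\rangle^2\big)^{1/2}\le4d^{-r/4}.$$
Applied conditionally, this bounds the mean square of each of the two terms on the right of (8).

Choose $L$ so that the $o(1)$ errors in any difference total at most $\tau/6$, and run the procedure under $P_0$ with $e=\tau/3$. There are at most $4(T+1)$ terms. Some choice of $v_1,v_2$ therefore makes every difference at most
$$8\sqrt{T+1}\,d^{-r/8}+\tau/6.$$
If $T+1<\tau^2d^{r/8}$, this is at most $\tau/3$ for small $\gamma_0$. The simulation principle then gives an output with value at most $1/2+\tau/3$, whose regret exceeds $\gamma$. Hence $T+1\ge\tau^2d^{r/8}$. ∎

### A.4 Proof of Theorem 4

Unbiased polynomial estimates and moment matching are standard tools for Gaussian models; see Cai and Low (2011).

**Part (a).** Let $r=\lceil2\gamma^{-1}\log(2k)\rceil$ and $\Psi(u)=(1+u)^r$. If $t$ is optimal, then $\Psi(\mu_b)\le\Psi(\mu_t)/(2k)$ for $b\ne t$. Therefore
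$$\Psi(\mu_j)-\sum_{b>j}\Psi(\mu_b)$$
is at least $1/2$ if $t=j$, and at most $-1/2$ if $t>j$.

Let $Z'$ be standard normal. The real polynomial $\psi(y)=E(1+y+\mathrm i\sigma Z')^r$ satisfies, for $u\in[0,1]$,
$$E\psi(u+\sigma Z)=\Psi(u),\qquad E\psi(u+\sigma Z)^2\le H:=(2+2\sigma\sqrt r)^{2r}.$$
Replacing $\psi$ by $\tilde\psi=\psi I(|\psi|\le4kH)$ changes its mean by at most $1/(4k)$. The weights
$$w_j=\frac{\tilde\psi(R)\{I(A=j)-I(A>j)\}}{4kH}$$
thus satisfy Lemma 2 with $\kappa=1/(16k^2H)$. Since $\log H=O(\Lambda)$, part (a) follows.

**Part (b).** Put $J=\lfloor1/(4\gamma)\rfloor-1$ and $u_j=1/2+2\gamma j$ for $1\le j\le J+1$. Let $u_0$ be uniform on $[1/8,3/8]$. Independently, let $i\in\{0,\dots,J\}$ satisfy $P(i\ge j)=(3/4)^j$ for $j\le J$, and put $t=u_{i+1}-\gamma$. Choose one of the following six rows uniformly and independently.

| $B_1$ | $B_2$ | $(M_1,M_2,M_3)$ |
|---|---|---|
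| 0 | 1 | $(u_i,\ t,\ 0)$ |
| 0 | 0 | $(u_i,\ 0,\ t)$ |
| 1 | 1 | $(u_{i+1},\ 0,\ t)$ |
| 1 | 0 | $(u_{i+1},\ t,\ 0)$ |
| 1 | fair coin | $(u_{i+1},\ t,\ t)$ |
| 1 | fair coin | $(V,\ 0,\ 0)$ |

The independent variable $V\in[1/8,3/8]$ is specified below. Further bits equal one, and further means equal zero.

For $\gamma\le1/8$ this is a sequential mixture with gap $\gamma$. Always giving treatment 1 loses at least $\frac13\cdot\frac14\cdot\frac14=1/48$, from the first two rows with $i=0$. Every other constant rule loses at least $1/12$.

By inspection, each $M_a$ is independent of each $B_j$, except possibly for the pair $(M_1,B_1)$. The law of $M_1$ given $B_1=1$, minus its law given $B_1=0$, equals
$$\tfrac14\{\mathcal L(V)-\mathcal L(u_0)\}+(3/4)^{J+1}(\delta_{u_{J+1}}-\delta_{u_J}).$$

Apply Lemma 3 on $[1/8,3/8]$ with
$$r=\lfloor(J+1)/20\rfloor,\qquad\eta=4(3/4)^{J+1}(\delta_{u_J}-\delta_{u_{J+1}}).$$
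It gives $|p|\le64\cdot48^r(3/4)^{J+1}$, which is at most 4 for small $\gamma_0$. Give $V$ the density $4+p$. The two conditional laws of $M_1$ then have equal moments through order $r$.

Let $\mathrm{He}_j$ be the Hermite polynomials and $\phi_\sigma$ the $N(0,\sigma^2)$ density. We have
$$\phi_\sigma(y-u)=\phi_\sigma(y)\sum_{j\ge0}\frac{(u/\sigma)^j}{j!}\mathrm{He}_j(y/\sigma),\qquad E|\mathrm{He}_j(Z)|\le\sqrt{j!}.$$
Hence Lemma 1 applies with
$$\delta\le\sum_{j>r}\frac{\sigma^{-j}}{\sqrt{j!}}\le e^{-c_1\Lambda}$$
for some $c_1>0$. The laws of the bits do not depend on $\gamma$, so neither does the constant $K$ in that lemma. For sufficiently small $c$ and $\gamma_0$, the assumptions give $\alpha\le\min(\tau,1/1200)$. The regret is then at least $1/48-1/1200=1/50$. ∎

## References

Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2009. arXiv:0812.4044.

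Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: a theoretical comparison with implications. *Advances in Neural Information Processing Systems*, 2012. arXiv:1205.6432.

Diakonikolas, I., Impagliazzo, R., Kane, D., Lei, R., Sorrell, J., and Tzamos, C. Boosting in the presence of Massart noise. *Conference on Learning Theory*, 2021. arXiv:2106.07779.

Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. Learning general halfspaces with general Massart noise under the Gaussian distribution. *ACM Symposium on Theory of Computing*, 2022.

Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*, 2017.

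Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. Statistical query hardness of multiclass linear classification with random classification noise. *International Conference on Machine Learning*, 2025.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. Multicalibration as boosting for regression. *International Conference on Machine Learning*, 2023.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. *Innovations in Theoretical Computer Science*, 2022.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*, 2018.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

Qian, M. and Murphy, S. A. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

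Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *ACM Symposium on Theory of Computing*, 2008.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript.
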